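\documentclass[manuscript,screen,acmsmall,nonacm]{acmart}

\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\theoremstyle{acmplain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{acmdefinition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Enforcing Look-Ahead-Freedom by Stable Imputation:
Near-Linear Recourse for Narrow Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A backtest is look-ahead-free if none of its decisions depends on data that
arrived after the decision was due. Static checks of this property reject some
clean pipelines. The run-time alternative, secure multi-execution, fills in the
missing future and reruns the pipeline at every epoch, at quadratic cost. We
show that a better choice of fill-in avoids almost all of the recomputation when
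the pipeline is narrow. Consider a dataflow graph with $n$ nodes, each holding a
finite bit string, and \emph{width} $K$ bits. For a fixed program of forward and
backward scans, bounded windows and whole-sample aggregates, $K$ is a constant
number of words. We give a randomised imputation under which, on every dataset,
only $O(Kn\log^2 n)$ node values change in expectation over the whole run. Data
may arrive in any order, at times that depend on their values. The resulting
executor never reads the future, and it reproduces every look-ahead-free
pipeline exactly. Given circuits of size $g$ for the operations and a SAT
oracle, its expected total time, including the time to write all queries, is
$n\cdot\poly(K,g,\log n)$. Among executors that impute, the bound
$O(Kn\log^2 n)$ is optimal up to a constant for $\log n\le K\le\sqrt n$. Such
executors need randomness, and if collision-resistant hashing exists they cannot
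meet the bound in polynomial time without an oracle.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A backtest computes with the whole of history in memory, yet it is meant to
describe a system that met that history one day at a time.
Fonseca~\cite{fonseca} formalised the condition under which the two agree. A
pipeline is \emph{look-ahead-free} if any two datasets that coincide on what was
available by epoch $t$ lead to the same decision at $t$. This is
non-interference~\cite{goguen}, with one security level for each epoch. The same
paper gives a type-and-effect system for the property, on pipelines whose
availability stamps are monotone and independent of data values.

That leaves the pipelines which the type system cannot accept. Many read the
future and then cancel it. Back-adjusted prices are the standard example. If
$p_t$ is a log price and $a_s$ is the adjustment for a corporate action at epoch
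$s$, the adjusted series is
\[
  \tilde p_t \;=\; p_t+\sum_{s>t}a_s .
\]
Its entries depend on later data, but the return $\tilde p_t-\tilde p_{t-1}$
does not. A strategy that uses only these returns is clean, and a checker that
treats arithmetic as opaque must reject it. Other pipelines fall outside the
type system because their data arrive out of order, or at times that are part of
the data. For all of them we would like to know whether the backtest, if it is
in fact clean, can be run live at about the cost of running it once.

Information-flow security offers a general way to run it live. \emph{Secure
multi-execution}~\cite{devriese} runs a program once per level, with the inputs
hidden at that level replaced by defaults. The result never leaks, and it agrees
with the original whenever the original did not leak. With $T$ epochs, however,
a computation of size $n$ now costs $nT$. Recomputing only the values that
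change does not help in general. If missing adjustments default to zero, each
non-zero $a_t$ alters every earlier adjusted price.

The defaults are ours to choose. Suppose that at epoch $t$ we pretend that
$a_{t+1}=-(a_1+\dots+a_t)$ and that all later adjustments vanish. Then no past
adjusted price ever changes. The guess is a poor forecast, but this is harmless,
because a clean pipeline makes the same decision under every guess. We prove
that an almost equally stable guess exists for every narrow pipeline, whatever
its operations are.

\paragraph{Contributions.}
We model a pipeline as a finite dataflow graph with $n$ nodes. Its width $K$
counts the bits that join the two halves of any block when the graph is bisected
recursively (Section~\ref{sec:model}). An \emph{imputing executor} maintains a
run of the pipeline on some dataset consistent with what has arrived. Its
\emph{recourse} is the total number of node values that it changes.

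\begin{itemize}
\item We give a randomised imputing executor with expected recourse
  $O(Kn\log^2 n)$ on every dataset (Theorem~\ref{thm:main}(a),
  Section~\ref{sec:upper}). The factor $T$ of multi-execution becomes
  $K\log^2 n$. Availability need not be monotone or value-independent.

\item We show that the guesses can be found locally. With a SAT oracle and
  circuits of size $g$ for the operations, the whole run takes expected time
  $n\cdot\poly(K,g,\log n)$ (Theorem~\ref{thm:main}(b),
  Section~\ref{sec:implement}). When rows arrive in order, only
  $\poly(K,\log n)$ bits need be carried between epochs, beside a read-only
  archive (Corollary~\ref{cor:stream}).

\item We prove a matching lower bound. For $\log n\le K\le\sqrt n$, some
  pipeline of width $O(K)$ forces expected recourse $\Omega(Kn\log^2 n)$ on
  every imputing executor (Theorem~\ref{thm:lower}, Section~\ref{sec:lower}).

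\item We show that each hypothesis is needed (Section~\ref{sec:boundary}).
  Deterministic imputation can require quadratic recourse. So can
  polynomial-time imputation without an oracle, assuming collision-resistant
  hashing. On wide pipelines every correct executor, imputing or not, can
  require a nearly quadratic number of memory accesses.
\end{itemize}

None of this requires deciding whether a pipeline is clean. The executor is
look-ahead-free in every case, and any disagreement between it and the backtest
comes with a pair of datasets that exhibits a leak.

\section{Background and Related Work}
\label{sec:background}

The problem comes from work on leakage and on run-time enforcement. The methods
come from online algorithms.

\subsection{Checking and Enforcing Non-Interference}

Fonseca's checker~\cite{fonseca} rejects 15 of the 20 clean pipelines in a
corpus built to test its precision, and that paper lists the recovery of such
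cases as a direction for further work. The DataFlow framework~\cite{dataflow}
proves that batch and streaming execution agree for causal computations with a
known bounded context window. Our pipelines need have no such window, and their
intermediate values need not be causal.

Secure multi-execution~\cite{devriese} and faceted evaluation~\cite{austin}
avoid false alarms by computing one version of a value for each level that sees
it differently. Algehed and Flanagan~\cite{algehed} show that all such
transparent enforcement is polynomial-time equivalent to multi-execution, and
that black-box enforcement takes time exponential in the number of principals.
They also replace fixed defaults by a search for a suitable completion of the
visible input, in order to preserve termination. We search for a completion in
order to preserve work. Our result is consistent with theirs: the executor
inspects the program, and the saving is a polynomial factor.

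Change propagation~\cite{acar} and speculation with rollback~\cite{jefferson}
repair a computation after an input is revised. Their cost is at least the
number of values that change, which is the quantity we control.

\subsection{Stable Solutions Under Changing Constraints}

Dynamic programming over a balanced decomposition handles a change to a
constraint system of small width at a cost exponential in the width (see, for
example,~\cite{korhonen}). Here the width is a number of bits, so a single
64-bit accumulator already puts that approach out of reach.

The closest result is due to Bai, Coester and Cosson~\cite{bai}, who traverse an
unweighted layered graph with $w$ vertices per layer at competitive ratio
$O(\log^2 w)$. If rows arrive in order and $K$ bits cross each row boundary,
then runs of a pipeline are paths in such a graph with $w=2^K$. Their theorem
then gives $O(K^2)$ revisions of past rows per epoch, which is smaller than our
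bound when $K\ll\log^2 n$. It requires arrival in order, and it computes with
all $2^K$ vertices of a layer. The distribution that we maintain is an analogue,
on a bisection tree, of their entropy maximiser and of the conditional-entropy
regulariser of Coester and Lee~\cite{coesterlee}. In particular, a recursion
with fractional powers like our~\eqref{eq:Z} appears in~\cite{bai}.

Gima, Kumabe and Yoshida~\cite{gima} use randomised choices on a balanced
decomposition to obtain approximation algorithms with polylogarithmic Lipschitz
constant. They treat small changes of weights, where we treat hard constraints,
and their running time is exponential in the width. Keeping a random choice
until it is ruled out is the idea of the shrinking dartboard~\cite{geulen}. Our
lower bound adapts the recursive random-walk construction with which Bubeck,
Coester and Rabani~\cite{bcr} refuted the randomised $k$-server conjecture.

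\subsection{The Gap and Our Position}

The general methods above pay either a factor $T$ or a factor exponential in
$K$ in running time. We obtain an overhead that is polynomial in $K$ and
$\log n$, relative to a SAT oracle, for every arrival order. The main new device
is a random AND--OR tree with heavy-tailed branching. Its leftmost solution has
the required distribution, can be repaired locally, and is described by an
existential formula of nearly linear size. No counting and no table of size
$2^K$ is needed.

\section{Pipelines, Width, and Live Execution}
\label{sec:model}

Logarithms are to base two, and $\poly$ denotes a fixed polynomial.

\subsection{Pipelines and Availability}

\begin{definition}[Pipeline]
A \emph{pipeline} with horizon $T$ is a directed acyclic graph on nodes
$1,\dots,n$, where $n=2^m\ge\max(T,2)$. Each node holds a bit string of a fixed
length, and is one of two kinds.
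\begin{itemize}
\item A \emph{gate} applies a total function to the values of at most three
  other nodes, which it is said to \emph{read}.
\item An \emph{input} $v$ has an \emph{availability function} $\alpha_v$ from
  its possible values to $\{1,\dots,T,\infty\}$.
\end{itemize}
All these functions are given by Boolean circuits of size at most $g$. For each
epoch $t$, one node $o_t$ is the \emph{decision node}.
\end{definition}

The numbering is a layout and need not be topological. A \emph{dataset} $x$
assigns a value $x_v$ to each input. It determines an \emph{execution}, which
assigns a value to every node. We write $y_t(x)$ for the value of $o_t$.

The \emph{view at $t$} of a value $a$ of input $v$ is $a$ if $\alpha_v(a)\le t$,
and $\bot$ otherwise. We write $x\approx_t x'$ if all inputs have the same view
at $t$ in $x$ and $x'$. A constant $\alpha_v$ models a fixed schedule. An input
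that contains its own stamp may arrive at any time, and each restatement of a
figure is a further input.

\begin{definition}[Look-ahead-freedom, after~\cite{fonseca}]
A pipeline is \emph{look-ahead-free} if $x\approx_t x'$ implies
$y_t(x)=y_t(x')$ for all $t$, $x$ and $x'$.
\end{definition}

\subsection{Width}

A \emph{cluster} of height $h$ is an interval of nodes
$\{j2^h+1,\dots,(j+1)2^h\}$. The clusters form a complete binary tree of height
$m$.

\begin{definition}[Width]
The value of a node is \emph{owned} by the smallest cluster that contains the
node and all its readers. The \emph{width} $K\ge1$ is the largest total number
of bits owned by one cluster.
\end{definition}

We use two immediate facts. Every value that node $v$ holds or reads is owned by
a cluster containing $v$. A value owned by a cluster of positive height crosses
the midpoint of that cluster. Hence, if no value has more than $K$ bits and at
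most $K$ bits cross each cut of the layout, the width is at most $K$.

Take a fixed program built from pointwise operations, aligned joins, bounded
windows, lags and leads, forward and backward scans, and whole-sample aggregates
computed by scans and broadcast to all rows. Unroll it and lay it out row by
row. Each operator sends a bounded number of words across any cut, so the width
is a constant number of words however long the sample is. An as-of read of the
latest version of one key is a scan. Repeated lookups of data-dependent keys in
a large store are in general not narrow.

\subsection{Executors}

A \emph{live executor} knows the pipeline. At epoch $t$ it receives the inputs
with $\alpha_v(x_v)=t$ and emits a decision. It may toss coins, and the dataset
is fixed independently of them.

\begin{definition}[Imputation and recourse]
A live executor is \emph{imputing} if, for $t=0,\dots,T$, it ends epoch $t$
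holding the execution of some dataset $\hat x^t\approx_t x$, and for $t\ge1$ it
emits $y_t(\hat x^t)$. Its \emph{recourse} is the sum over $t\ge 1$ of the
number of nodes whose values differ in the executions of $\hat x^{t-1}$ and
$\hat x^t$.
\end{definition}

\begin{lemma}[Soundness and transparency]
\label{lem:sound}
For every outcome of its coins, the decisions of an imputing executor are
look-ahead-free. If the pipeline is look-ahead-free, they equal
$y_1(x),\dots,y_T(x)$. If the decision at $t$ differs from $y_t(x)$, then $x$
and $\hat x^t$ witness a leak.
\end{lemma}
\begin{proof}
Everything the executor has received by epoch $t$ is determined by the views at
$t$. The other two claims follow from $\hat x^t\approx_t x$.
\end{proof}

Correctness is therefore automatic, and the rest of the paper is about cost.

\section{A Stable Imputation for Every Pipeline}
\label{sec:upper}

\begin{theorem}[Stable imputation]
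\label{thm:main}
There is a randomised imputing executor such that, for every pipeline with $n$
nodes, width $K$ and circuit size $g$, and for every dataset:
\begin{enumerate}
\item[(a)] its expected recourse is $O(Kn\log^2 n)$;
\item[(b)] on a random-access machine with a SAT oracle, its expected total
  running time is $n\cdot\poly(K,g,\log n)$, where each query is charged its
  length.
\end{enumerate}
\end{theorem}

Part~(a) is unconditional, since the queries can be answered by exhaustive
search. This section proves it for an idealised executor with an infinite random
table. Section~\ref{sec:implement} replaces the table by a short seed and
completes the proof.

\subsection{Steps and Requirements}

Fix a dataset $x$. Divide epoch $t$ into \emph{steps} $(t,1),\dots,(t,n)$, and
number all steps $\tau=1,\dots,nT$ in this order. Step $0$ is the start. At each
step, every node has a \emph{requirement}. A gate requires its value to be its
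function of the values it reads. At step $(t,v)$, an input $u$ requires its
value to have the same view as $x_u$, at epoch $t$ if $u\le v$ and at epoch
$t-1$ otherwise. At step $0$ inputs require nothing.

Step $(t,v)$ changes only the requirement of $v$, and can only strengthen it.
The execution of $x$ meets all requirements at all steps. An assignment that
meets all requirements at step $(t,n)$ is the execution of a dataset
$\approx_t x$. The requirements of epoch $t$ are known to a live executor at
that epoch.

\subsection{The Candidate Table}

A \emph{budget} is a random positive integer $B$ with
$\Pr[B>k]=\binom{2k}{k}4^{-k}$. This is the Sibuya distribution of index
$1/2$~\cite{sibuya}. Since $\sum_k\binom{2k}{k}4^{-k}s^k=(1-s)^{-1/2}$, we have
$\E\,s^B=1-\sqrt{1-s}$. So if independent trials each succeed with probability
$z$, then
\begin{equation}
\label{eq:sqrt}
  \Pr[\text{one of the first $B$ trials succeeds}]=\sqrt z .
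\end{equation}

\begin{definition}[Candidates]
A \emph{random candidate} for a cluster $X$ consists of a uniformly random
assignment $\sigma$ to the values owned by $X$ and, for each child $Y$ of $X$, a
budget $B_Y$ and an infinite list of random candidates for $Y$. All these are
independent. The \emph{table} is an infinite list of independent random
candidates for the root.
\end{definition}

The \emph{context} $\beta$ of a candidate in the table is the union of the
assignments of the candidates above it. It gives values to everything owned by a
cluster strictly containing $X$.

\begin{definition}[Validity and selection]
A candidate for $\{v\}$ is \emph{valid} at step $\tau$ if $\beta\cup\sigma$
meets the requirement of $v$. A candidate for a larger cluster is valid if, for
each child $Y$, one of the first $B_Y$ candidates in its list is valid. The
\emph{selection} at $\tau$ takes the first valid candidate for the root and
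then, recursively, the first valid candidate in each list of a selected
candidate.
\end{definition}

The selection contains one candidate per cluster. Their assignments together
give each node a value and meet all requirements. The idealised executor holds
this execution. Requirements only strengthen, so an invalid candidate never
becomes valid again.

Let $Z_\tau(X,\beta)$ be the probability that a random candidate for $X$ is
valid at $\tau$ in context $\beta$. If $X$ has children $Y$ and $Y'$, then
\eqref{eq:sqrt} gives
\begin{equation}
\label{eq:Z}
  Z_\tau(X,\beta)=\E_\sigma
  \sqrt{Z_\tau(Y,\beta\cup\sigma)\,Z_\tau(Y',\beta\cup\sigma)} .
\end{equation}
Put $M=K(m+1)$, and write $Z_\tau$ for the value at the root.

\begin{lemma}[Valid candidates are not too rare]
\label{lem:rare}
Each $Z_\tau(X,\beta)$ is either $0$ or at least $2^{-M}$. Moreover
$Z_\tau\ge2^{-M}$ for all $\tau$.
\end{lemma}
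\begin{proof}
Let $X$ have height $h$. We show by induction that
$Z_\tau(X,\beta)\ge2^{-K(h+1)}$ if $\beta$ extends to an assignment meeting all
requirements in $X$. Otherwise $Z_\tau(X,\beta)$ is clearly $0$. The assignment
$\sigma$ agrees with a given extension with probability at least $2^{-K}$. This
settles $h=0$. For $h>0$, the square root in~\eqref{eq:Z} is then at least
$2^{-Kh}$. At the root, the execution of $x$ is an extension.
\end{proof}

In particular, the selection exists almost surely at every step.

\subsection{The Cost of a Step}

Fix a step $\tau=(t,v)$. Let $\{v\}=X_0\subset X_1\subset\dots\subset X_m$ be
the clusters containing $v$. Let $C_h$ be the candidate selected for $X_h$ at
step $\tau-1$, and let $F_h$ be the event that $C_h$ is invalid at step $\tau$.
Define
\[
  W_\tau=\sum_{h=0}^m 2^h\,\mathbf 1[F_h].
\]

\begin{lemma}[Locality]
\label{lem:local}
$F_{h+1}$ implies $F_h$. If $F_0$ does not occur, the selection is unchanged.
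Otherwise it changes only at clusters contained in $X_h$, where $h$ is the
largest index for which $F_h$ occurs. At most $W_\tau$ nodes change value.
\end{lemma}
\begin{proof}
The step does not affect the validity of candidates for clusters that avoid $v$.
So if $C_h$ stays valid, then so does $C_{h+1}$. A candidate that was first
valid in its list and stays valid is still first. Hence all selections outside
$X_h$ are kept. The values owned by clusters contained in $X_h$ belong to the
$2^h$ nodes of $X_h$.
\end{proof}

The next lemma is the reason for the choice of budgets. A repair passes to the
parent cluster at least half of the time, so small repairs cannot cost more in
total than large ones.

\begin{lemma}[Escalation]
\label{lem:escalate}
$\Pr[F_{h+1}]\ge\frac12\Pr[F_h]$ for $h<m$, and
$\Pr[F_m]=1-Z_\tau/Z_{\tau-1}$.
\end{lemma}
\begin{proof}
Let $\beta_h$ be the context of $C_h$. We first show, by downward induction on
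$h$:
\begin{quote}
$(\ast)$ Given $\beta_h$, the candidate $C_h$ is distributed as a random
candidate for $X_h$ conditioned on being valid at $\tau-1$ in context $\beta_h$.
\end{quote}
In a list of independent random candidates, the first valid one has exactly this
conditional law, and it is independent of its index. This proves $(\ast)$ for
$h=m$. Assume $(\ast)$ for $h+1$, and condition also on the assignment $\sigma$
of $C_{h+1}$. This amounts to conditioning on $\beta_h=\beta_{h+1}\cup\sigma$.
The validity of $C_{h+1}$ now depends only on its two budgets and on the indices
of the first valid candidates in its two lists. Conditioning on it therefore
leaves the law of the first valid candidate for $X_h$ unchanged. This proves
$(\ast)$ for $h$.

Put $r_h=Z_\tau(X_h,\beta_h)/Z_{\tau-1}(X_h,\beta_h)\in[0,1]$. Validity at
$\tau$ implies validity at $\tau-1$, so $(\ast)$ gives
\[
  \Pr[F_h\mid\beta_h]=1-r_h .
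\]
For $h=m$ this is the second claim. For $h<m$, let $Y'$ be the sibling of $X_h$.
Given $\beta_h$, the candidate $C_{h+1}$ is a random candidate with prescribed
$\sigma$, conditioned on being valid at $\tau-1$. By~\eqref{eq:sqrt}, it is
still valid at $\tau$ with probability
\[
  \frac{\sqrt{Z_\tau(X_h,\beta_h)\,Z_\tau(Y',\beta_h)}}
       {\sqrt{Z_{\tau-1}(X_h,\beta_h)\,Z_{\tau-1}(Y',\beta_h)}}
  =\sqrt{r_h},
\]
because $v\notin Y'$. Hence
$\Pr[F_{h+1}\mid\beta_h]=1-\sqrt{r_h}\ge\frac12(1-r_h)$. Averaging over
$\beta_h$ completes the proof.
\end{proof}

\begin{lemma}[Total cost]
\label{lem:total}
$\sum_\tau\E\,W_\tau\le(\ln2)\,Kn(m+1)^2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:escalate} gives $2^h\Pr[F_h]\le n\Pr[F_m]$ for every $h$. Using
$1-r\le\ln(1/r)$, we obtain
\[
  \E\,W_\tau\le(m+1)\,n\,\ln\frac{Z_{\tau-1}}{Z_\tau}.
\]
The sum over $\tau$ telescopes, and $Z_0/Z_{nT}\le2^M$ by
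Lemma~\ref{lem:rare}.
\end{proof}

\section{Implementing the Table}
\label{sec:implement}

The cost of a step depends on the table but not on the executor's history. We
can therefore replace the table by a pseudorandom one and compare the two one
step at a time.

\subsection{A Short Seed}

We use Nisan's generator~\cite{nisan}, in the manner introduced for streaming
algorithms by Indyk~\cite{indyk}. For all $S$, $R$, $Q\ge2$ and $\varepsilon$,
it maps a seed of $O((S+R+\log(Q/\varepsilon))\log Q)$ bits to $Q$ blocks of $R$
bits. Any non-uniform machine that reads the blocks once, in order, and keeps
$S$ bits between blocks, accepts this output and uniform blocks with
probabilities that differ by at most $\varepsilon$. Any one block can be
computed from the seed and its position in time polynomial in the seed length.

Let $N=2^{5M}$. A \emph{finite table} has $N$ candidates in each list and
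budgets at most $N$. The \emph{record} of a candidate is its assignment together
with its budgets. Its \emph{address} is the sequence of clusters and indices
leading to it. The table \emph{fails} at a step if no candidate for the root is
valid. We take all $F_h$ to be false at steps after a failure.

\begin{lemma}[Succinct table]
\label{lem:seed}
There is a map from seeds of $\poly(K,m)$ bits to finite tables, with each
record computable from the seed and the address in time $\poly(K,m)$, such that
the following holds for every dataset. For a uniform seed, the table ever fails
with probability $O(n^{-5})$, and $\sum_\tau\E\,W_\tau=O(Kn\log^2n)$.
\end{lemma}
\begin{proof}
Fix the dataset and a step $\tau$. We modify the table three times. Each
modification changes the probability of each $F_h$, and of failure at $\tau$, by
$O(n^{-5})$.

\emph{Truncation.} Keep the first $N$ candidates of each list and replace each
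budget $B$ by $\min(B,N)$. At most $Q=(2N)^{m+1}$ lists and at most $Q$
candidates remain. Call a remaining list \emph{bad} at a step if, in the
infinite table, it has a valid candidate but none among its first $N$. A list is
independent of its context, so by Lemma~\ref{lem:rare} it is bad with
probability at most $\exp(-N2^{-M})$. Some list is bad with probability at most
\[
  2^{(5M+1)M}\exp(-16^M)\le2^{-5M}\le n^{-5}.
\]
If no list is bad at $\tau-1$ or $\tau$, induction on height shows that
truncation preserves validity at both steps. It then preserves both selections.

\emph{Rounding.} Generate each record from one block of $R=\poly(K,m)$ uniform
bits. The assignment is read off directly. Each truncated budget is sampled by
binary search on its distribution function. The number $\binom{2k}{k}4^{-k}$ can
be computed to $p$ bits in time $\poly(p,\log k)$: directly if $k\le p$, and by
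Stirling's series otherwise. For a suitable polynomial $p$, the law of each
record is thus correct to within $n^{-5}/Q$ in total variation.

\emph{Derandomisation.} Order the records depth-first. One pass with
$\poly(K,m)$ bits of memory decides each $F_h$ and failure at $\tau$, as
follows. For each of the $m+1$ levels, the machine keeps the current index and
record. For each of the current candidate's two lists, it keeps whether a
candidate valid at $\tau-1$ has been seen within the budget, and likewise for
$\tau$. It also keeps the bits $\mathbf 1[F_h]$ for the selection under the
first candidate valid at $\tau-1$. When a candidate has been read completely,
this information determines its own validity at both steps and its own bits,
which are passed up one level. The requirements at $\tau-1$ and $\tau$ are built
into the machine. We may therefore take the blocks from Nisan's generator with
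$\varepsilon=n^{-5}$. Since $\log Q=\poly(K,m)$, the seed length and the time to
compute a record are as claimed.

There are at most $n^2$ steps and $\sum_h2^h<2n$. So
$\sum_\tau\E\,W_\tau$ differs from its value in Lemma~\ref{lem:total} by
$O(n^{-2})$. A table that ever fails also fails at the last step, which happens
with probability $O(n^{-5})$.
\end{proof}

Lemma~\ref{lem:local} is deterministic. It holds for a finite table until that
table fails.

\subsection{Local Repair With a Solver}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\pi$ for factors of the form $\poly(K,g,m)$. The executor draws a seed
and computes the owner of each value. It stores the inputs received, the held
value of each node, and the index of the selected candidate for each cluster.

It asks the oracle only one kind of question: is one of the first $j$ candidates
in a specified list for $X$ valid at the current step? The answer is yes exactly
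when one can choose an index for each cluster contained in $X$ so that the index
for $X$ is at most $j$, every other index is within the budget in its parent's
record, and the records at these addresses, together with the context, meet the
requirements of all nodes in $X$. By Lemma~\ref{lem:seed}, a circuit of size
$|X|\pi$ checks such a choice. The query is therefore written in time $|X|\pi$.

Binary search on $j$ finds the first valid candidate of a list with $O(M)$
queries. Working downwards, we find the whole selection inside $X$ in time
$|X|\pi$, because the clusters contained in $X$ have total size at most
$(m+1)|X|$. The executor begins by doing this for the root at step $0$.

At step $(t,v)$, the event $F_0$ can occur only if $v$ is an input and either
$x_v$ arrives at $t$ or the held value $a$ has $\alpha_v(a)=t$. The executor
keeps such steps in a priority queue and skips all others. It inserts at most
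one entry per arrival and one per assignment of a value to an input.

At a queued step it tests $F_0,F_1,\dots$ in turn, each by one query with $j$
equal to the stored index. It stops at the first that does not occur, or after
the root. It then recomputes the selection inside the largest cluster whose
candidate became invalid, if there is one. By Lemma~\ref{lem:local} this yields
the new selection. The step takes time $(1+W_\tau)\pi$ and assigns at most
$W_\tau$ values. After the last step of epoch $t$, the executor emits the held
value of $o_t$.

Unless the table fails, the recourse is at most $\sum_\tau W_\tau$ and the time
is at most $(n+\sum_\tau W_\tau)\pi$. If it fails, the executor reverts to
multi-execution. In the current epoch and each later one, it uses the oracle to
find a value with the correct view for every input, and evaluates the pipeline.
This adds at most $n^2$ recourse and $n^2\pi$ time, with probability
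$O(n^{-5})$. The executor is thus imputing for every seed, and both bounds
follow from Lemma~\ref{lem:seed}.
\end{proof}

When the data arrive in order, the held execution need not be stored.

\begin{corollary}[Small carried state]
\label{cor:stream}
Suppose that the nodes form $T$ consecutive rows of equal length, that the
inputs in row $t$ always arrive at epoch $t$, and that $o_t$ lies in row $t$.
Then the decisions of the executor can be computed within the bound of
Theorem~\ref{thm:main}(b), carrying only $\poly(K,\log n)$ bits from one epoch
to the next. The computation has read-only access to past inputs and to the
pipeline, with its owners marked, and may use more memory within an epoch.
\end{corollary}
\begin{proof}
Rows are clusters, and in epoch $t$ only requirements in row $t$ change. Carry
the seed, a failure flag, and the indices of the clusters containing the current
row. At the start of epoch $t$, use binary search to find the missing indices of
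the clusters that contain row $t$ or lie inside it. Each cluster is entered in
this way once, so the total cost is $n\pi$. These indices suffice to process the
steps of row $t$ as before and to read off $o_t$. All other indices are then
discarded.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

\begin{theorem}[Optimality]
\label{thm:lower}
Let $n$ be a sufficiently large power of two, and let $K$ be an integer with
$\log n\le K\le\sqrt n$. There is a pipeline with $n$ nodes and width $O(K)$,
and a distribution on datasets, for which every imputing executor has expected
recourse $\Omega(Kn\log^2n)$, whatever its computational power.
\end{theorem}

We first analyse a game and then embed $K$ copies of it in a pipeline. The game
follows the idea of Bubeck, Coester and Rabani~\cite{bcr}. Two alternatives are
attacked at random, and the player is finally confined to the one that has more
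attacks still to come.

\subsection{A Game of Routes}

The game $G_i$ has binary \emph{variables}, \emph{routes}, and a cost for moving
between routes. Put $L_i=3\cdot4^i$.

The game $G_0$ has three variables. A route assigns all three, and a change of
route costs $L_0$. The game $G_{i+1}$ has one \emph{switch} variable and two
\emph{branches}, each made of four copies of $G_i$. A route consists of a value
of the switch, which names a branch, and a route in each of the four copies in
that branch. A move that changes the switch costs $L_{i+1}$. Any other move
costs the sum of its costs in the four copies.

An adversary fixes variables one at a time. After each fixing, the player must
hold a \emph{legal} route, one that contradicts no fixed variable.

\begin{lemma}[Cost of the game]
\label{lem:game}
Some randomised adversary, which does not observe the player, forces every
player of $G_D$ to pay $\Omega(D^2\,4^D)$ in expectation.
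\end{lemma}
\begin{proof}
By induction on $i$ we construct an adversary for $G_i$ that plays a bounded
number of \emph{rounds}, each a sequence of fixings. It maintains a potential
$\Phi\ge0$, determined by its past coins, and stops when $\Phi=0$. The initial
potential is $\rho_i4^i$ with $\rho_i\ge4$, and the following hold.
\begin{enumerate}
\item[(i)] In each round $\Phi$ falls by an amount in $[0,L_i]$.
\item[(ii)] Given the past, every player's expected payment in a round is at
  least the expected fall of $\Phi$. This holds from any legal starting route,
  even if the player sees the coins as they are tossed, and even if it may
  \emph{quit} the round at any moment by paying $L_i$.
\end{enumerate}

\emph{Base.} Take $\rho_0=9/2$. Each of three rounds fixes a new variable
uniformly at random and lowers $\Phi$ by $3/2$. With probability $1/2$ the
starting route becomes illegal, and then the player pays at least $3$.

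\emph{Bursts.} For $G_{i+1}$, put $S=4^{i+1}$, so that $L_i\le S$ and
$L_{i+1}=3S$. Give the eight copies of $G_i$ independent adversaries. The
potential of a branch is the sum of the potentials of its copies. A round of a
branch is a round of its first copy with positive potential. If a branch has
potential at least $S$, a \emph{burst} plays its rounds until that potential has
fallen by at least $S$. The total fall lies in $[S,2S]$.

A player that starts a burst in the attacked branch pays at least the expected
fall, in expectation. To see this, note that leaving the branch, by switching or
by quitting, costs $3S\ge L_i+2S$. Count $L_i$ of this as the fee for quitting
the current round of the branch, and use the rest to pay the actual falls in the
later rounds of the burst. By~(ii), each round then receives at least its
expected fall, and we sum over the rounds.

\emph{First phase.} Let $a$ and $a'$ be the potentials of the branches. Both
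start at $A=\rho_iS$. Put
\[
  R=S\sqrt{\rho_i}\ge2S,\qquad \epsilon=\frac{S}{8R},\qquad d=a-a',\qquad
  \Phi=(1+\epsilon)\frac{a+a'}2+\frac{d^2}{8R}-\epsilon S .
\]
While $\min(a,a')\ge S$ and $|d|<R$, a round of $G_{i+1}$ is a burst in a random
branch. Let $\mu,\mu'\in[S,2S]$ be the expected falls of the two possible
bursts. The first is chosen with probability $\mu'/(\mu+\mu')$ and the second
otherwise. Put $c=\mu\mu'/(\mu+\mu')\le S$.

In whichever branch it starts, the player pays at least $c$ in expectation. Each
of $a$ and $a'$ falls by $c$ in expectation. So the change in $d$ has mean zero,
and its absolute value is at least $S$. Hence $d^2$ rises by at least $S^2$ in
expectation, and the expected fall of $\Phi$ is at most
\[
  (1+\epsilon)c-\frac{S^2}{8R}\le c .
\]
This is~(ii). Throughout the phase $|d|\le R+2S\le2R$. Both partial derivatives
$(1+\epsilon)/2\pm d/(4R)$ of $\Phi$ therefore lie in $[0,3/2]$, which
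gives~(i). One branch always has potential at least $S$, so $\Phi>0$.

\emph{Second phase.} Let $\Phi^*$ be the potential when the first phase ends. We
claim that
\[
  \Phi^*\le\max(a,a')=\frac{a+a'}2+\frac{|d|}2 .
\]
Since $d^2/(8R)\le|d|/4$, it suffices to show
$\epsilon\bigl((a+a')/2-S\bigr)\le|d|/4$. If $|d|\ge R$, this follows from
$\epsilon A=R/8$. If $\min(a,a')<S$, it follows from $(a+a')/2-S<|d|/2$ and
$\epsilon\le1/16$.

The next round fixes the switch to the branch with the larger potential, say
$a$. Later rounds are rounds of that branch. In this phase put
$\Phi=\min(\Phi^*,a)$. By the claim, fixing the switch leaves $\Phi$ unchanged.
Afterwards $\Phi$ falls by no more than $a$ does, so (i) and~(ii) are inherited.

\emph{Growth.} The initial potential is $A+\epsilon(A-S)$. Thus
\[
  \rho_{i+1}=\rho_i+\frac{\rho_i-1}{8\sqrt{\rho_i}}
  \ge\rho_i+\frac3{32}\sqrt{\rho_i}.
\]
So $\sqrt{\rho_i}$ grows by at least a positive constant at each level, and
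$\rho_D=\Omega(D^2)$. Summing~(ii) over all rounds proves the lemma.
\end{proof}

\subsection{Embedding the Game}

A route in $G_D$ labels the complete $4$-ary tree of height $D$, whose vertices
we call \emph{positions}. An internal position gets a switch value and a leaf
gets three bits. For $K$ games together, each position $u$ gets a word
$z_u\in\mathbb F_2^{3K}$. We need a change of $z_u$ to alter many nodes, even if
the executor changes other words to compensate. The following variant of
Schulman's tree codes~\cite{schulman} ensures this.

\begin{lemma}[Digests]
\label{lem:digest}
Each leaf can be given a $14K$-bit \emph{digest}, a linear function of the words
on its path to the root, with the following property. If two labellings differ
at a position $u$ and agree at all its strict ancestors, then the digests differ
at half or more of the leaves below $u$.
\end{lemma}
\begin{proof}
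For each height $i$ and each $w\in\{1,2,3,4\}^i$, choose an independent uniform
linear map $\Lambda_{i,w}:\mathbb F_2^{3K}\to\mathbb F_2^{14K}$. The digest of a
leaf is the sum of $\Lambda_{i,w}(z_u)$ over the positions $u$ on its path,
where $i$ is the height of $u$ and $w$ is the address of the leaf below $u$.

Whether the property holds at $u$ depends only on its height $i$. The subtree
has at most $\frac43 4^i$ positions, so there are at most $2^{4K4^i}$ possible
differences of labellings on it. For a difference that is non-zero at $u$, the
maps $\Lambda_{i,w}$ make the $4^i$ differences of digests independent and
uniform. More than half of them vanish with probability at most
$2^{4^i}2^{-7K4^i}$. The total probability of a violation is at most
$\sum_{i\ge0}2^{(1-3K)4^i}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\lfloor(\log n)/8\rfloor$, $P=n/4^D$ and $T=n$. Take $K$ copies of $G_D$.
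Each of their $O(K8^D)\le n$ variables becomes an input holding a bit and a
stamp in $\{1,\dots,T,\infty\}$. The stamp is its availability. Any dataset
determines a route in each game, by following the switch bits from the root, and
hence determines the words $z_u$.

\emph{Layout.} Give each leaf an interval of $P$ nodes, in left-to-right order.
The intervals below a position $u$ form a cluster $I_u$. A variable at $u$ is
specified by its game, by the switch values at the ancestors of $u$ and, at a
leaf, by which of the three bits it is. To compute $z_u$, run through these
$O(K2^D)$ inputs. Compare the switch values of each with the ancestors' words,
one gate per ancestor, and copy its bit into an accumulator if they match. This
takes $O(KD2^D)$ nodes, which we place in the leftmost leaf interval of $I_u$.

Each leaf interval also computes its digest, by a chain of $D+1$ gates. So far
it contains $O(KD^22^D)\le P/2$ nodes, because $K\le\sqrt n$, $2^D\le n^{1/8}$
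and $P\ge n^{3/4}$. Fill the rest with a chain of copies of the digest. The
decision nodes play no role and may be chosen arbitrarily.

For internal $u$, the word $z_u$ is read in every leaf interval of $I_u$ and
nowhere else. It is therefore the only value owned by $I_u$. Every other value
stays inside one leaf interval, where $O(K+\log n)$ bits of such values cross
each cut. The width is $O(K)$.

\emph{Distribution.} Run the adversary of Lemma~\ref{lem:game} on the $K$ games
in turn, with one fixing per epoch. A variable fixed at epoch $t$ receives its
bit and the stamp $t$. A variable that is never fixed receives $(0,\infty)$. The
views at $t$ reveal only the fixings so far. Every dataset with these views
determines legal routes. So an imputing executor is a player of whichever game
is in progress.

\emph{Cost.} Compare the executions held at two consecutive epochs. Let $U$ be
the set of topmost positions at which $z_u$ changes, and let $\lambda$ be the
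number of leaves below $U$. The cost of the move in the current game is three
times the number of leaves below the positions where that game's labels change.
It is thus at most $3\lambda$. By Lemma~\ref{lem:digest}, at least $\lambda/2$
digests change, and so at least $\lambda P/4$ nodes change. The recourse is
therefore at least $P/12$ times the total cost of the $K$ games. By
Lemma~\ref{lem:game}, its expectation is
$\Omega(PKD^24^D)=\Omega(Kn\log^2n)$.
\end{proof}

\section{The Boundary of the Method}
\label{sec:boundary}

Theorem~\ref{thm:main} uses coins, an oracle, and a bound on the width. We take
these in turn. The first example is a form of survivorship: the pipeline names
the firm that is the last to be delisted.

\begin{proposition}[Randomness is needed]
\label{prop:det}
There are pipelines of width $O(\log n)$ on which every deterministic imputing
executor has recourse $\Omega(n^2)$ for some dataset.
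\end{proposition}
\begin{proof}
Take $T=n/4$ inputs, each holding its own availability. A scan computes the
index of the first input with the largest value, and $n/2$ gates copy that
index. While some input is missing, the index in the held execution names a
missing input. At each epoch $t<T$, let the input named at epoch $t-1$ be the
one that arrives. The index must change every time. Since the executor is
deterministic, this defines a fixed dataset.
\end{proof}

\begin{proposition}[Search is needed]
\label{prop:hash}
Let $H:\{0,1\}^{k+1}\to\{0,1\}^k$ be drawn from a collision-resistant family,
and let $T$ be polynomial in $k$. There is a pipeline built from $H$, with
$n=\Theta(T)$ nodes and width $O(k)$, on which every polynomial-time imputing
executor without an oracle has expected recourse $\Omega(n^2)$ for uniform data.
\end{proposition}
\begin{proof}
The bit $x_t$ arrives at epoch $t$. A backward scan computes $r_{T+1}=0$ and
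$r_t=H(x_t,r_{t+1})$. With probability $1/2$, the held value of $x_t$ changes at
epoch $t$. In that case, either all of $r_1,\dots,r_t$ change, or the largest
$s\le t$ with $r_s$ unchanged yields a collision, as in the Merkle--Damg{\aa}rd
argument. Collisions are found with negligible probability. The expected
recourse is thus at least $\sum_tt/2-o(1)$.
\end{proof}

The last bound applies to executors of every kind. In the \emph{cell-probe
model}, memory consists of $b$-bit cells with $b$-bit addresses, initially zero.
Only the memory, the coins and the epoch number persist between epochs. Only
reads and writes of cells, called \emph{probes}, are charged. The argument is an
amortised form of Miltersen's lower bound for polynomial
evaluation~\cite{miltersen}.

\begin{proposition}[Narrowness is needed]
\label{prop:wide}
For large $d$ and $b=\lceil d\log d\rceil$, there is a look-ahead-free pipeline
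with $n=d\polylog d$ nodes of $b$ bits each, and hence width
$K\le d^2\polylog d$, such that every live executor that always reproduces its
decisions makes $\Omega(d^2)$ probes in expectation on uniform data.
\end{proposition}
\begin{proof}
Let $\mathbb F$ be the field of order $2^b$. A polynomial $p$ over $\mathbb F$
of degree less than $d$ arrives at epoch $1$, where the decision is a constant.
At each of the next $d$ epochs a point $q$ arrives, and the decision is $p(q)$.
Fast multipoint evaluation~\cite{borodin} computes all decisions with
$d\polylog d$ field operations.

Suppose the expected number of probes is at most $d^2/40$, and fix the coins so
that this remains true. One of the $d$ later epochs makes at most $d/40$ probes
in expectation. Put $s=\lfloor d/10\rfloor$. By Markov's inequality, with
probability at least $1/2$ that epoch makes at most $s$ probes and at most $d^2$
cells were written before it. Fix the earlier points so that this remains true.
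For at least a third of all $p$, it then holds for at least a quarter of all
$q$.

Take such a $p$, and put $\ell=8(d^2+1)^s$. There are at most $(d^2+1)^s$ sets
of at most $s$ previously written cells. So for one such set, a fraction at
least $2/\ell$ of all points $q$ probe no previously written cell outside it.
Zeroing all other cells gives a memory image from which the executor answers
these points correctly. There are at most $(2^{2b}+1)^s$ such images.

One image serves fewer than $\ell$ polynomials in this way. Indeed, distinct
polynomials agree on fewer than $d$ points, so the correctly answered points of
$\ell$ polynomials would number at least
$2|\mathbb F|-\ell^2d/2>|\mathbb F|$. Here we used
$\ell^2d=2^{(2/5+o(1))b}$. Hence
$2^{bd}/3\le(2^{2b}+1)^s\ell=2^{(1/5+o(1))bd}$, a contradiction.
\end{proof}

Up to logarithmic factors, the number of probes per node in this example is at
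least $\sqrt K$ and at least $n$. So some polynomial dependence on the width is
unavoidable. Without a bound on the width, no method makes substantially fewer
probes than multi-execution in the worst case.

\section{Discussion}
\label{sec:discussion}

\paragraph{What enforcement adds to checking.}
A type system gives a verdict before any data are seen, and costs nothing at run
time. It remains the better tool for the pipelines that it accepts.
Theorem~\ref{thm:main} applies to narrow pipelines whether or not they are
accepted, and it does not need to know why a future value cancels. Replaying a
historical dataset through the executor has one of two outcomes. Either a
procedure that never saw the future reproduces every reported decision, or
Lemma~\ref{lem:sound} yields a leak. Agreement certifies that run. It does not
certify the pipeline on other data.

\paragraph{Scope of the guarantees.}
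The bounds are expectations of totals, and a single epoch may trigger a repair
of the whole graph. The time bound counts the length of SAT queries and not the
effort of solving them. By Proposition~\ref{prop:hash}, some of these queries
are hard if collision-resistant hashing exists. We have not measured how solvers
behave on real pipelines. The executor needs a description of each operation, so
it cannot plan through a remote model. Like any method based on the two-run
definition, it cannot detect knowledge of the future that is built into an
operation. Theorem~\ref{thm:lower} and Propositions~\ref{prop:det}
and~\ref{prop:hash} limit imputation only. Of our lower bounds, only
Proposition~\ref{prop:wide} covers executors that compute the decisions by other
means.

\paragraph{Limitations and future work.}
Three questions remain. The proof of Theorem~\ref{thm:lower} uses a random
arrival order, and the optimal recourse for rows arriving in order may be
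smaller. Corollary~\ref{cor:stream} bounds the memory carried between epochs,
and we do not know whether the memory used during a repair can be made equally
small. Finally, it would be useful to identify libraries of operations for which
a stable imputation can be found without a solver, as it can for back-adjusted
prices.

\section{Conclusion}
\label{sec:conclusion}

A look-ahead-free pipeline makes the same decisions whatever future it is shown,
so a live system may choose the future that is cheapest to maintain. For a
pipeline with $n$ nodes and width $K$, a random choice keeps the expected number
of changed values to $O(Kn\log^2n)$, in any arrival order. For
$\log n\le K\le\sqrt n$, no imputation does better in the worst case. With a SAT
oracle, the choice can be maintained in expected time
$n\cdot\poly(K,g,\log n)$. Relative to such an oracle, temporal non-interference
can therefore be enforced on narrow pipelines with small operations in nearly
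linear time, without rejecting any clean pipeline.

\begin{thebibliography}{99}

\bibitem{acar} U.~A. Acar. \emph{Self-Adjusting Computation}. PhD thesis,
Carnegie Mellon University, 2005.

\bibitem{algehed} M.~Algehed and C.~Flanagan. Transparent IFC enforcement:
possibility and (in)efficiency results. In \emph{CSF}, 2020. arXiv:2005.12345.

\bibitem{austin} T.~H. Austin and C.~Flanagan. Multiple facets for dynamic
information flow. In \emph{POPL}, 2012.

\bibitem{bai} X.~Bai, C.~Coester, and R.~Cosson. Unweighted layered graph
traversal: passing a crown via entropy maximization. In \emph{SODA}, 2025.
arXiv:2404.16176.

\bibitem{borodin} A.~Borodin and R.~Moenck. Fast modular transforms.
\emph{J. Comput. Syst. Sci.} 8(3), 1974.

\bibitem{bcr} S.~Bubeck, C.~Coester, and Y.~Rabani. The randomized $k$-server
conjecture is false! In \emph{STOC}, 2023.

\bibitem{dataflow} Causify DataFlow: a framework for high-performance machine
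learning stream computing. arXiv:2512.23977.

\bibitem{coesterlee} C.~Coester and J.~R. Lee. Pure entropic regularization for
metrical task systems. In \emph{COLT}, 2019.

\bibitem{devriese} D.~Devriese and F.~Piessens. Noninterference through secure
multi-execution. In \emph{IEEE Symposium on Security and Privacy}, 2010.

\bibitem{fonseca} X.~Fonseca. Look-ahead-freedom as temporal non-interference: a
verifiable correctness property for backtesting and agentic trading pipelines.
arXiv:2607.04958, 2026.

\bibitem{geulen} S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization
for online buffering problems using the weighted majority algorithm. In
\emph{COLT}, 2010.

\bibitem{gima} T.~Gima, S.~Kumabe, and Y.~Yoshida. Courcelle's theorem for
Lipschitz continuity. arXiv:2506.21118, 2025.

\bibitem{goguen} J.~A. Goguen and J.~Meseguer. Security policies and security
models. In \emph{IEEE Symposium on Security and Privacy}, 1982.

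\bibitem{indyk} P.~Indyk. Stable distributions, pseudorandom generators,
embeddings, and data stream computation. \emph{J. ACM} 53(3), 2006.

\bibitem{jefferson} D.~R. Jefferson. Virtual time. \emph{ACM Trans. Program.
Lang. Syst.} 7(3), 1985.

\bibitem{korhonen} T.~Korhonen, W.~Nadara, M.~Pilipczuk, and M.~Soko{\l}owski.
Fully dynamic approximation schemes on planar and apex-minor-free graphs.
arXiv:2310.20623, 2023.

\bibitem{miltersen} P.~B. Miltersen. On the cell probe complexity of polynomial
evaluation. \emph{Theor. Comput. Sci.} 143(1), 1995.

\bibitem{nisan} N.~Nisan. Pseudorandom generators for space-bounded computation.
\emph{Combinatorica} 12(4), 1992.

\bibitem{schulman} L.~J. Schulman. Coding for interactive communication.
\emph{IEEE Trans. Inf. Theory} 42(6), 1996.

\bibitem{sibuya} M.~Sibuya. Generalized hypergeometric, digamma and trigamma
distributions. \emph{Ann. Inst. Statist. Math.} 31, 1979.

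\end{thebibliography}

\end{document}
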